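# What noisy function values add to noisy gradients in unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of measurements needed to find a point with gradient norm at most $\varepsilon$ is studied when both function values and gradients are noisy. The objective has an $L$-Lipschitz gradient and initial gap $\Delta$, the dimension is unrestricted, and the noise may depend on the point. For symmetric gradient noise with a given covariance spectrum, function values with error at most $M$ are worth about $(\varepsilon^2/LM)^2$ noise directions. That many can be removed by a search based on function values, and the rest must be averaged as in Stochastic Approximation (SA). Upper and lower bounds are proved for every level of bounded or centered function noise. They agree up to constants, a logarithmic factor in $M$, and the omission of logarithmically many leading eigenvalues from the lower bound. For sufficiently small bounded function noise, a second pair of bounds covers every law of the gradient noise, together with its linear contractions, without moment assumptions. The complexity is then $L\Delta/\varepsilon^2$ times the number of noise samples needed for their affine hull to pass within a distance of order $\varepsilon$ from the origin.

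**Key words.** stochastic approximation, noisy function, line search, subspace search, oracle complexity.

**AMS subject classification.** 90C15, 90C60, 62L20

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is bounded below and $g=\nabla f$ is $L$-Lipschitz. Only the measurements

$$F(x)=f(x)+\xi,\qquad G(x)=g(x)+\zeta$$

are available. The goal is a point with $\|g(x)\|\le\varepsilon$, starting from $x_0$ with $f(x_0)-\inf f\le\Delta$.

Krejić, Lužanin and Stojkovska [10] asked whether a search based on noisy function values can improve on SA, and where a method should pass from one to the other. Their method takes Armijo steps while $\|G\|$ exceeds a threshold and SA steps afterwards. The threshold is at least the bound on the gradient noise plus a multiple of $\sqrt{LM}$, where $M$ bounds the function noise. They prove almost sure convergence and support the gain in speed by experiments.

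The known complexity bounds do not settle these questions. If the gradient noise has variance $\sigma^2$, SA needs of order $L\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})$ measurements [8]. Analyses of noisy line searches [3, 9, 13] require accurate gradient estimates, and obtaining these by averaging leads to the same order. A recent survey is [4]. Arjevani et al. [1] proved that this order is optimal, even with exact function values, if only the variance is restricted. Their noise is specially designed, so their theorem says neither what happens for a given noise nor how the accuracy of the function values enters.

The main objective of this paper is to answer both questions in terms of complexity. Let the function noise consist of a part bounded by $M$ and a centered part of variance at most $\tau^2$. Let the gradient noise be symmetric, with covariance eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$. Put

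$$K_*=\Big(\frac{\varepsilon^2}{LM}\Big)^2,\quad \theta=\frac{L\tau}{\varepsilon^2},\quad \sigma_k^2=\sum_{i>k}\lambda_i,\quad \Lambda=\log\frac{L\Delta+\sigma_0^2}{\varepsilon^2},$$

and, with $k$ ranging over integers,

$$\Phi(K,j)=\min_{0\le k\le K}\Big\{1+k+k^2\theta^2+\frac{\sigma_{k+j}^2}{\varepsilon^2}\Big\}.$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from place to place. We prove that for $L\Delta\ge C\varepsilon^2$ the optimal number $N_\lambda$ of measurements, in the worst case over all dimensions, satisfies

$$c\,\frac{L\Delta}{\varepsilon^2}\,\Phi\big(C\Lambda K_*,\lceil C\Lambda\rceil\big)\le N_\lambda\le C\,\frac{L\Delta}{\varepsilon^2}\,\Phi(cK_*,0). \tag{1}$$

Here $k$ is the number of noise directions handled by function values, and $k=0$ is SA. Thus the switch from search to SA is made direction by direction as $\varepsilon$ decreases. The search can remain useful when the gradient is far smaller than its noise. For polynomially decaying spectra, (1) determines the exponent of $\varepsilon$ at every level of the function noise.

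Our second result concerns an arbitrary law of the gradient noise, which may be biased and need not have moments. Let $\nu(\delta)$ be the median number of samples needed for their affine hull to come within $\delta$ of the origin. Suppose that the noise at each point is a linear contraction of this law, that $\tau=0$ and that $M\le c\varepsilon^2/(L\sqrt{\nu(\varepsilon/2)})$. Then, again for $L\Delta\ge C\varepsilon^2$, the complexity lies between $cL\Delta\varepsilon^{-2}\nu(C\varepsilon)$ and $CL\Delta\varepsilon^{-2}\nu(\varepsilon/2)$. The method attaining the upper bound does not know the law.

Several ingredients come from earlier work.

- Finite differences in subspaces suggested by approximate gradients appear in [6, 11, 15], with principal components in [6].
- Treating leading directions separately and averaging the rest is the idea of [12] in trace estimation.
- The distance to the affine hull is the error of an optimally weighted quadrature, compare [2].
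- We use the spherical difference estimator of [16] and a symmetry argument for Hotelling's statistic from [7].
- The lower bounds use chains, soft projections and random rotations as in [1, 5, 17].
- The hiding of small inner products in bounded function noise, and the related square-root dependence on dimension, are known from approximately convex optimization [14].

To our knowledge, the two characterizations above are new.

The paper is organized as follows. Section 2 states the assumptions. The method is defined and analyzed in Section 3. Section 4 contains the lower bounds and the two main results. Examples are given in Section 5 and conclusions in Section 6.

## 2 Preliminaries

The $t$th measurement, made at a point $x$ chosen by the algorithm, returns $f(x)+\xi_t$ and $g(x)+\zeta_t$. Let $\mathcal F_t$ describe everything up to and including the choice of this point. Fresh random numbers of the algorithm are independent of all that precedes them. We always assume the following.

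**A1** The gradient $g$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$.

**A2** $\xi_t=b_t+\omega_t$, where $|b_t|\le M$, $E(\omega_t|\mathcal F_t)=0$ and $E(\omega_t^2|\mathcal F_t)\le\tau^2$.

**A3** Given $\mathcal F_t$, the vector $\zeta_t$ has a law $\mathcal D_x$ that depends only on the point $x$.

The terms $b_t$ may depend arbitrarily on the point and on the past. We set $K_*=\infty$ if $M=0$. The case $M=\infty$, $K_*=0$ describes methods without function values. The gradient noise will satisfy one of two further assumptions.

**A4** Each $\mathcal D_x$ is the image of a fixed law $\mathcal D$ on $\mathbb R^m$ under a linear map of norm at most one.

**A5** Each $\mathcal D_x$ is invariant under $\zeta\mapsto-\zeta$, and the $i$th largest eigenvalue of its covariance is at most $\lambda_i$. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$ has finitely many nonzero terms.

For $\mathcal D=N(0,\operatorname{diag}\lambda)$, A4 implies A5.

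Let $N_{\mathcal D}$ be the least $N$ such that, in every dimension, some randomized algorithm using $N$ measurements returns a point with $\|g\|\le\varepsilon$ with probability at least $3/4$ on every problem satisfying A1–A4. Define $N_\lambda$ in the same way with A5 in place of A4.

For independent $\zeta_1,\zeta_2,\ldots$ with law $\mathcal D$, let

$$d_n=\min\Big\{\Big\|\sum_{i=1}^n w_i\zeta_i\Big\|:\ w\in\mathbb R^n,\ \sum_{i=1}^n w_i=1\Big\}.$$

The *hull time* $\nu(\delta)$ is the least $n\ge1$ with $P(d_n\le\delta)\ge1/2$, or $\infty$ if there is none. Neither adding points nor applying a linear contraction can increase $d_n$. Splitting the sample into independent groups gives

$$P(d_{j\nu(\delta)}>\delta)\le2^{-j}. \tag{2}$$

We use the following bound for SA, which follows from Ghadimi and Lan [8] and Markov's inequality.

**Theorem 2.1.** *Suppose that A1 holds, $L\Delta\ge\varepsilon^2$, and the gradient noise is conditionally centered with variance at most $\sigma^2$. Then SA with a suitable constant gain, stopped at a random iteration, returns a point with $\|g\|\le\varepsilon$ with probability at least $3/4$ within $CL\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})$ measurements.*

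## 3 The search method

The method uses noisy gradients only to select a subspace. This subspace contains their average and the directions in which they scatter most. The step within it is found from function values and is checked by a sufficient decrease test. After a failed test the sample size is changed.

**ALGORITHM 1.** *Subspace search*

**Step 0.** Given $x_0,\varepsilon,L,M,\tau$ with $K=\lfloor10^{-8}K_*\rfloor\ge1$, set $x=x_0$, $r=\varepsilon/(100L)$ and $n=\bar n=1$.

**Step 1.** Measure $G_1,\dots,G_n$ at $x$. Compute their average $\bar G$ and $B=\sum_i(G_i-\bar G)(G_i-\bar G)^T$. Let $S_0$ be spanned by eigenvectors of the $\min\{K,\operatorname{rank}B\}$ largest eigenvalues of $B$. Set $S=S_0+\operatorname{span}\{\bar G\}$ and $k=\dim S$.

**Step 2.** If $k=0$, set $p=0$. Otherwise set $q=\lceil100k+10^8k^2\theta^2\rceil$. For $l=1,\dots,q$, draw $v_l$ uniformly from the unit sphere of $S$ and measure $F(x\pm rv_l)$. Set

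$$p=\frac kq\sum_{l=1}^q\frac{F(x+rv_l)-F(x-rv_l)}{2r}\,v_l.$$

**Step 3.** If $F(x-p/L)\le F(x)-\varepsilon^2/(8L)$, replace $x$ by $x-p/L$, set $n=\bar n=1$ and go to Step 1.

**Step 4.** If $n<\bar n$, double $n$. Otherwise double $\bar n$ and set $n=1$. Go to Step 1.

At each iterate the sample sizes thus come in rounds $(1),(1,2),(1,2,4),\ldots$. We always have $k\le\min\{n,K+1\}$.

Let $P_S$ be the orthogonal projection onto $S$, and put $g_S=P_Sg(x)$. Since $p\in S$, A1 gives

$$f(x-p/L)\le f(x)-\frac{\|g_S\|^2-\|p-g_S\|^2}{2L}. \tag{3}$$

Let $\bar\zeta=\bar G-g(x)$ and $R_n=\|(I-P_{S_0})\bar\zeta\|$. The vector $\bar G-P_{S_0}\bar\zeta$ lies in $S$ at distance $R_n$ from $g(x)$. Hence

$$\|g_S\|^2\ge\|g(x)\|^2-R_n^2. \tag{4}$$

The analysis has two parts. We first bound the error of $p$, and then $R_n$.

**Lemma 3.1.** *Suppose that A1–A2 hold and that Steps 1–2 are executed with any $1\le K\le10^{-8}K_*$. Conditionally on everything before Step 2,*

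$$E\|p-g_S\|^2\le\|g_S\|^2/50+\varepsilon^2/300.$$

*Proof.* We may assume $k\ge1$. On the unit sphere of $S$ define

$$\psi(v)=\frac{f(x+rv)-f(x-rv)}{2r}-\langle g(x),v\rangle.$$

This function is odd, and its gradient has norm at most $Lr$. For $k\ge2$ the Poincaré inequality on the sphere gives $E\psi^2\le L^2r^2/(k-1)$. For $k=1$ we have $|\psi|\le Lr/2$. In both cases $E\psi^2\le2L^2r^2/k$.

The $l$th difference quotient equals $\langle g_S,v_l\rangle+e_l+o_l$, where

$$e_l=\psi(v_l)+\frac{b_l^+-b_l^-}{2r},\qquad o_l=\frac{\omega_l^+-\omega_l^-}{2r}.$$

Accordingly, $p-g_S=X_1+X_2+X_3$ with

$$X_1=\frac kq\sum_l\langle g_S,v_l\rangle v_l-g_S,\qquad X_2=\frac kq\sum_le_lv_l,\qquad X_3=\frac kq\sum_lo_lv_l.$$

Since $Ev_lv_l^T=P_S/k$, we have $E\|X_1\|^2\le k\|g_S\|^2/q\le\|g_S\|^2/100$.

Let $E_l$ be the expectation given the history before $v_l$ is drawn. Then $E_le_l^2\le\beta^2$, where $\beta^2=4L^2r^2/k+2M^2/r^2$. As $k\le2K$,

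$$k\beta^2\le8\cdot10^{-4}\varepsilon^2.$$

For a unit vector $a\in S$, the Cauchy–Schwarz inequality gives $E_l[e_l\langle a,v_l\rangle]\le\beta/\sqrt k$. Thus $\|E_l[e_lv_l]\|\le\beta/\sqrt k$. The vectors $e_lv_l-E_l[e_lv_l]$ are martingale differences with second moment at most $\beta^2$. Therefore

$$(E\|X_2\|^2)^{1/2}\le\sqrt k\,\beta+k\beta/\sqrt q\le1.1\sqrt k\,\beta\le0.032\,\varepsilon.$$

The vectors $o_lv_l$ are martingale differences too, so

$$(E\|X_3\|^2)^{1/2}\le\frac{k\tau}{r\sqrt{2q}}\le0.008\,\varepsilon.$$

Altogether $E\|p-g_S\|^2\le\|g_S\|^2/50+2(0.04\,\varepsilon)^2$. ■

Call a sample size $n$ *adequate* if $P(R_n>\varepsilon/2)\le1/8$ at every point $x$.

**Lemma 3.2.** *Suppose that A3 holds, and let $K\ge1$ be the bound used in Step 1.*

*(a) Under A4, every $n$ with $3\nu(\varepsilon/2)\le n\le K$ is adequate.*

*(b) Under A5, if $j$ is an integer with $0\le2j\le K$, every positive $n\ge64j+2^{13}\sigma_j^2/\varepsilon^2$ is adequate.*

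*Proof.* By A3 the noise vectors $\zeta_1,\dots,\zeta_n$ of Step 1 are independent with law $\mathcal D_x$.

(a) For $n\le K$, the space $S_0$ is spanned by the differences $\zeta_i-\bar\zeta$. So $R_n$ is the distance from the origin to the affine hull of the $\zeta_i$, and (2) applies.

(b) For $j=0$, use $R_n\le\|\bar\zeta\|$ and Markov's inequality. For $j\ge1$ put

$$A=\sum_i\zeta_i\zeta_i^T,\qquad s=\frac{n^2\varepsilon^2}{512j},\qquad Y=n\,\bar\zeta^T(A+sI)^{-1}\bar\zeta.$$

Let $Z$ be the sum of all but the $j$ largest eigenvalues of $A$. If $\Pi$ projects onto $j$ leading eigenvectors of the covariance, then $Z\le\operatorname{tr}((I-\Pi)A)$. Hence $EZ\le n\sigma_j^2\le js/16$.

Changing the sign of one $\zeta_i$ preserves both $A$ and the law of the sample. So the mixed terms in $Y$ have mean zero, and

$$EY=\frac1nE\operatorname{tr}\big(A(A+sI)^{-1}\big)\le\frac{j+EZ/s}{n}\le\frac{2j}n.$$

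With probability at least $7/8$ we therefore have both $Z\le js$ and $Y\le32j/n\le1/2$.

Assume these two inequalities. The $(2j+1)$st eigenvalue of $A$ is at most $s$, and so is that of $B=A-n\bar\zeta\bar\zeta^T$. Since $K\ge2j$, it follows that $I-P_{S_0}\preceq2s(B+sI)^{-1}$. The Sherman–Morrison formula gives

$$nR_n^2\le2s\,\frac{Y}{1-Y}\le\frac{128sj}{n}=\frac{n\varepsilon^2}4.\qquad■$$

**Theorem 3.1.** *Suppose that A1–A3 hold, $\tau=0$, $K_*\ge10^8$, and some power of two $n_0$ is adequate. Then Algorithm 1 accepts at most $16L\Delta/\varepsilon^2$ steps, and its last iterate satisfies $\|g\|\le\varepsilon$ a.s.*

*Moreover, let $N\ge10^5L\Delta n_0/\varepsilon^2$ and let $t$ be drawn uniformly from $\{1,\dots,N\}$. The iterate that is current at measurement $t$ satisfies $\|g\|\le\varepsilon$ with probability at least $3/4$.*

*Proof.* We have $2M\le\varepsilon^2/(16L)$. So every accepted step lowers $f$ by at least $\varepsilon^2/(16L)$, which bounds the number of such steps.

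Call an iterate bad if $\|g\|>\varepsilon$, and consider a trial of size $n_0$ at a bad iterate. By (4), $\|g_S\|^2\ge3\varepsilon^2/4$ with probability at least $7/8$. In that case Lemma 3.1 gives $E\|p-g_S\|^2\le\|g_S\|^2/24$, so $\|p-g_S\|^2\le\|g_S\|^2/3$ with probability at least $7/8$. Then (3) shows a decrease of at least $\varepsilon^2/(4L)$, and the test is passed. The trial thus succeeds with conditional probability at least $3/4$.

A trial of size $n$ costs at most $203n$ measurements, so a round costs at most $406\bar n$. Every round with $\bar n\ge n_0$ contains a trial of size $n_0$. The expected cost of leaving a bad iterate is therefore at most

$$406n_0+406n_0\sum_{i\ge0}2^i4^{-i}=1218n_0.$$

In particular, every bad iterate is left a.s.

If there is a bad iterate, then $\Delta\ge\varepsilon^2/(2L)$, and there are at most $18L\Delta/\varepsilon^2$ iterates. So the expected number of measurements made while the current iterate is bad is below $22000L\Delta n_0/\varepsilon^2$. Dividing by $N$ proves the last statement. ■

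Algorithm 1 does not use $n_0$. For $\tau=0$ and $K_*\ge10^8$ it thus attains the bounds of both parts of Lemma 3.2 with no information about the gradient noise. For general $\tau$ we fix the sample size and omit the test.

**Theorem 3.2.** *If $L\Delta\ge\varepsilon^2$, then for all $M$ and $\tau$,*

$$N_\lambda\le C\,\frac{L\Delta}{\varepsilon^2}\,\Phi\big(10^{-8}K_*/2,\,0\big).$$

*Proof.* Let $j$ attain the minimum in $\Phi$. If $j=0$, apply Theorem 2.1. Otherwise repeat Steps 1–2 with $K=2j$ and $n=\lceil64j+2^{13}\sigma_j^2/\varepsilon^2\rceil$, and accept every step $x-p/L$. Since $k\le3j$, each step costs at most $C\Phi$ measurements.

By (3), (4) and Lemmas 3.1 and 3.2, the conditional expected decrease from $x$ is at least

$$\frac{0.98\,E\|g_S\|^2-\varepsilon^2/300}{2L}\ge\frac{\varepsilon^2}{2L}\Big(0.64\cdot\mathbf 1\{\|g(x)\|>\varepsilon\}-\frac1{300}\Big).$$

Sum over $\lceil20L\Delta/\varepsilon^2\rceil$ steps. The total expected decrease is at most $\Delta$. So the starting point of a uniformly chosen step has $\|g\|>\varepsilon$ with probability at most $(0.1+1/300)/0.64<1/4$. ■

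## 4 Lower bounds

All lower bounds use one family of functions, in which $T$ hidden vectors must be found one after another. The gradient noise is arranged so that a gradient measurement reveals only one noisy copy of the vector currently sought.

### 4.1 The construction

Fix a nondecreasing $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,1/6]$ and $1$ on $[1/3,\infty)$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. For $u_1,\dots,u_T\in\mathbb R^D$ and $x=(y_1,\dots,y_T)\in(\mathbb R^D)^T$, put

$$z_0=1,\qquad z_i=\langle u_i,\rho(y_i)\rangle,\qquad\varphi_i(x)=\Gamma(z_{i-1})\rho(y_i),$$

$$h(x)=\frac12\|x\|^2-\sum_{i=1}^T\Gamma(z_{i-1})(2+z_i).$$

**Lemma 4.1.** *There is an absolute constant $\ell\ge1$ such that the following hold whenever $1\le\|u_i\|\le2$ for all $i$.*

*(a) $\nabla h$ is $\ell$-Lipschitz, the Jacobians satisfy $\|\varphi_i'\|\le\ell$, and $h(0)-\inf h\le4T$.*

*(b) If $z_T\le1/6$, then $\|\nabla h(x)\|\ge1/6$.*

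*Proof.* (a) The map $\rho$ and its first two derivatives are bounded in operator norm, uniformly in $D$. Each $z_i$ depends on $y_i$ only and lies in $(-2,2)$. As a function of $(z_1,\dots,z_T)$, the sum in $h$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule gives the first two claims. The third follows from $h(0)\le0$ and $h\ge-4T$.

(b) Let $i$ be the first index with $z_i<1/3$. Drop this index, write $\rho=\rho(y)$ and put $s=\sqrt{1+\|y\|^2}$. The $i$th block of $\nabla h$ is

$$e=y-\frac\alpha s(u-z\rho),\qquad\alpha=1+\Gamma'(z_i)(2+z_{i+1})\ge1,$$

with $\alpha=1$ if $i=T$. From $y=s\rho$ and $\|\rho\|^2=1-s^{-2}$ we get

$$\langle u,e\rangle=sz-\frac{\alpha(\|u\|^2-z^2)}s,\qquad\langle\rho,e\rangle=s-\frac1s-\frac{\alpha z}{s^3}.$$

If $z\le-1/3$, then $\langle u,e\rangle\le-1/3$, so $\|e\|\ge1/6$. If $|z|<1/3$, then

$$\langle z\rho-u,e\rangle\ge\frac{\alpha(\|u\|^2-2z^2)-z}s\ge\frac{4\alpha\|u\|^2}{9s}.$$

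Since $\|u-z\rho\|\le\|u\|$, this gives $\|e\|\ge4\alpha\|u\|/(9s)$. For $\|y\|\le1$ the right side exceeds $1/6$. For $\|y\|>1$ we have $\|e\|\ge1-\alpha\|u\|/s\ge1-\frac94\|e\|$, so $\|e\|\ge4/13$. ■

Set

$$\eta=7\varepsilon,\qquad V=\frac{\eta^2\ell}L,\qquad\gamma=\frac1{\eta\ell},\qquad T=\Big\lfloor\frac\Delta{4V}\Big\rfloor,\qquad f(x)=Vh(L\gamma x).$$

Then A1 holds with $x_0=0$. From now on $L\Delta\ge C\varepsilon^2$, so that $T\ge8$ and $T\ge cL\Delta/\varepsilon^2$. We rename the variable $L\gamma x$ as $x$. The value and gradient of the objective are then $Vh(x)$ and $\eta\nabla h(x)$, and $z_T\le1/6$ implies $\|g\|>\varepsilon$.

For each block $i$, let $U_i$ embed the noise space isometrically in $\mathbb R^D$. Let $\zeta_{t,i}$ be independent noise vectors with a common law. The $t$th gradient measurement is

$$G=\eta\big(\nabla h(x)-\gamma\,\varphi_a'(x)^TU_a\zeta_{t,a}\big),\qquad a=\max\{i\le T:\Gamma(z_{i-1})>0\}. \tag{5}$$

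Since $\eta\gamma\|\varphi_a'\|\le1$, assumptions A3 and A4 hold for that law.

Call $x$ *$j$-closed* if $z_i\le1/6$ for all $i\ge j$. Define

$$h_j(x;w)=\frac12\|x\|^2-\sum_{i<j}\Gamma(z_{i-1})(2+z_i)-2\Gamma(z_{j-1})-\langle w,\varphi_j(x)\rangle,$$

$$w_{t,j}=u_j+\gamma U_j\zeta_{t,j}.$$

At a $j$-closed point, $h$ and $h_j(\cdot\,;u_j)$ have the same value and gradient. Also $\Gamma'$ vanishes wherever $\Gamma$ does. So at such a point (5) becomes

$$\frac G\eta=\begin{cases}\nabla h_j(x;w_{t,j}),&\Gamma(z_{j-1})>0,\\[2pt] \nabla h_j(x;0)-\gamma\,\varphi_a'(x)^TU_a\zeta_{t,a},&\Gamma(z_{j-1})=0,\end{cases} \tag{6}$$

where in the second line $a=\max\{i<j:\Gamma(z_{i-1})>0\}$. The right side of (6) is defined at every $x$. It depends only on $x$, on $w_{t,j}$ and on the data of the blocks before $j$.

We compare the real run of an algorithm with an *ideal run* made of consecutive stages $1,\dots,T$. In stage $j$, gradients are answered by (6), and function values by a rule specified in each proof. The output of the algorithm counts as its $(N+1)$st point and is repeated afterwards.

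**Lemma 4.2.** *Suppose that the data are chosen at random so that, for every algorithm, the ideal run has the following properties.*

*(i) Each stage has length at most $n$. Given the earlier lengths, it has length $n$ with probability at least $1/2$.*

*(ii) With probability at least $0.9$, all $\|u_i\|$ lie in $[1,2]$, every point of each stage $j$ is $j$-closed, and the ideal and real function measurements agree at these points.*

*Then every algorithm with $N\le Tn/8$ measurements fails with probability greater than $1/2$ for some fixed $u_i,U_i$ with $1\le\|u_i\|\le2$.*

*Proof.* By (i), the number of stages of length $n$ dominates a binomial variable with parameters $T$ and $1/2$. By Hoeffding's inequality it is at least $T/4$ with probability at least $1-e^{-T/8}\ge1-e^{-1}$. In that case the stages cover the first $Tn/4\ge N+1$ points.

On the event in (ii), induction on $t$ shows that the two runs coincide. If both events occur, the output has $z_T\le1/6$ and hence $\|g\|>\varepsilon$. This has probability at least $0.9-e^{-1}>1/2$. Averaging over $u_i,U_i$ gives the statement. ■

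### 4.2 Exact function values

**Theorem 4.1.** *For every law $\mathcal D$, and even for $M=\tau=0$,*

$$N_{\mathcal D}\ge c\,\frac{L\Delta}{\varepsilon^2}\,\nu(49\ell\varepsilon).$$

*Proof.* Let $\delta=49\ell\varepsilon=7/\gamma$, and let $n\le\nu(\delta)$ be a positive integer. Regard $\mathbb R^m$ as the orthogonal complement of a unit vector $e_0\in\mathbb R^{m+1}$. Choose independent uniformly distributed linear isometries $U_i:\mathbb R^{m+1}\to\mathbb R^D$ and put $u_i=U_ie_0$. The $\zeta_{t,i}$ have law $\mathcal D$. Real function values are exact, and the ideal value in stage $j$ is $Vh_j(x;u_j)$.

Stage $j$ ends after $n$ measurements, or as soon as the affine hull of the vectors $\zeta_{t,j}$ of this stage comes within $\delta$ of the origin. The lengths are independent and do not depend on the algorithm. Property (i) follows from the definition of $\nu$.

To prove (ii), condition on all $\zeta_{t,i}$ and on the random numbers of the algorithm. Fix $j$. Let $W$ be spanned by the vectors $e_0+\gamma\zeta_{t,j}$, where $t$ runs over stage $j$ except for its last time. An element of $W$ has the form $\alpha e_0+\gamma\sum_t\alpha_t\zeta_{t,j}$ with $\alpha=\sum_t\alpha_t$. By the stopping rule, its component orthogonal to $e_0$ has norm at least $7|\alpha|$. Therefore $\|P_We_0\|\le1/\sqrt{50}<1/7$.

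Condition also on $U_i$ for $i\ne j$ and on the restriction of $U_j$ to $W$. Then

$$u_j=U_jP_We_0+\beta v,$$

where $\beta\in[0,1]$ is fixed and $v$ is uniform on the unit sphere of $(U_jW)^\perp$. This space has dimension at least $D-n$. By (6), each point of the ideal run, up to and including the last point of stage $j$, is determined by the numbers $\langle v,\rho(y_j)\rangle$ at the earlier points.

Project the successive vectors $\rho(y_j)$ onto $(U_jW)^\perp$ and orthonormalize them, adding an arbitrary new direction in case of dependence. This gives at most $Tn$ orthonormal vectors $a_1,a_2,\dots$, each determined by the inner products of $v$ with the earlier ones. Given these inner products, the remaining component of $v$ is uniform on a sphere of radius at most one in a space of dimension at least $D-2Tn$. Hence

$$E\max\langle v,\rho(y_j)\rangle^2\le\sum_tE\langle v,a_t\rangle^2\le\frac{Tn}{D-2Tn},$$

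where the maximum is over the points up to the end of stage $j$.

Unless this maximum exceeds $42^{-2}$, all these points have $z_j\le1/7+1/42=1/6$. Markov's inequality and a union bound over $j$ give (ii) for large $D$. Lemma 4.2 completes the proof. ■

For Gaussian noise the hull time can be bounded below through the spectrum. Put

$$H=\min_{k\ge0}\{1+k+\sigma_k^2/\varepsilon^2\}.$$

**Lemma 4.3.** *For $\mathcal D=N(0,\operatorname{diag}\lambda)$ we have $\nu(49\ell\varepsilon)\ge cH$. Consequently $N_\lambda\ge cHL\Delta/\varepsilon^2$.*

*Proof.* Let $\delta=49\ell\varepsilon$ and $n=\nu(\delta)$. We have $d_n=\|(I-\Pi)\bar\zeta\|$, where $\Pi$ projects onto the span of the differences $\zeta_i-\bar\zeta$. This projection has rank at most $n-1$ and is independent of $\bar\zeta$. Given $\Pi$, the vector $(I-\Pi)\bar\zeta$ is centered Gaussian, and its covariance eigenvalues $\mu_i$ have sum at least $\sigma_{n-1}^2/n$. Thus

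$$\frac12\le P(d_n\le\delta)\le e\,Ee^{-d_n^2/\delta^2}=e\,E\prod_i\Big(1+\frac{2\mu_i}{\delta^2}\Big)^{-1/2}\le e\Big(1+\frac{2\sigma_{n-1}^2}{n\delta^2}\Big)^{-1/2}.$$

It follows that $\sigma_{n-1}^2\le15n\delta^2$. Taking $k=n-1$ gives $H\le Cn$. ■

### 4.3 Noisy function values

The next theorem shows that, beyond a certain number of directions, noisy function values cannot replace averaging.

**Theorem 4.2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $k,n$ be positive integers with $n\le c_1\sigma_k^2/\varepsilon^2$, and suppose that one of these conditions holds:*

*(a) $k\ge C_1(1+K_*)\Lambda$;*

*(b) $k\ge C_1\Lambda$ and $n\le c_1k^2\theta^2$.*

*Then $N_\lambda\ge cnL\Delta/\varepsilon^2$. The same bound holds for $N_{\mathcal D}$ with $\mathcal D=N(0,\operatorname{diag}\lambda)$.*

*Proof.* Let $D$ be the number of positive $\lambda_i$, and let $U_i=I$. Put

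$$s^2=k\lambda_k+\sigma_k^2,\qquad Q=s^{-2}\operatorname{diag}\big(\min\{\lambda_i,\lambda_k\}\big)_{i\le D}.$$

Then $\operatorname{tr}Q=1$ and $\|Q\|\le1/k$. Choose independently

$$u_i\sim N(0,2Q),\qquad\zeta_{t,i}\sim N(0,s^2Q).$$

The noise law is a contraction of $N(0,\operatorname{diag}\lambda)$, so (5) satisfies both A4 and A5.

At a time $t$ in stage $j$ of the ideal run, let the *record* consist of the random numbers of the algorithm, the earlier answers, all data of the blocks before $j$, and the vectors $w_{t',j}$ for earlier times $t'$ of this stage. Let $\hat u_t$ be the conditional mean of $u_j$ given the record. The stage ends after $n$ measurements, or as soon as the updated mean has norm greater than $1/7$. So $\|\hat u_t\|\le1/7$ whenever a point is chosen.

*Function values.* In case (a), the ideal value is $Vh_j(x;\hat u_t)$. It carries no new information, so the stages and $\hat u_t$ are functions of the earlier vectors $w_{t',i}$ alone. The real noise $b_t$ is $Vh_j(x;\hat u_t)-Vh(x)$, truncated to $[-M,M]$. It is zero after the last stage, and $\omega_t=0$.

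In case (b), $b_t=0$ and the $\omega_t$ are independent $N(0,\tau^2)$ variables. The ideal value is $Vh_j(x;u_j)+\omega_t$. In both cases A2 holds.

*Property (i).* At the start of stage $j$, the vector $u_j$ is independent of the record. During the stage it is observed only through linear maps determined by the record, with independent Gaussian errors. Its conditional law is therefore $N(\hat u_t,Q_t)$ with $0\prec Q_t\preceq2Q$.

Observing $w_{t,j}$ lowers the trace of the conditional covariance by

$$\operatorname{tr}\big(Q_t(Q_t+\gamma^2s^2Q)^{-1}Q_t\big)\le\frac{\operatorname{tr}(Q_tQ^{-1}Q_t)}{\gamma^2s^2}\le\frac4{\gamma^2s^2}\le\frac{C\varepsilon^2}{\sigma_k^2}.$$

Here we used $Q^{-1}\preceq2Q_t^{-1}$. In case (b) we also observe $V\langle u_j,\varphi_j(x)\rangle$ with error variance $\tau^2$, where $\|\varphi_j(x)\|\le1$. This lowers the trace by at most

$$\frac{V^2\|2Q\|^2}{\tau^2}\le\frac C{k^2\theta^2}.$$

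The conditional mean is a martingale starting at zero. Its expected squared norm at the end of the stage equals the expected total loss of trace. For small $c_1$ this is at most $1/98$. By Markov's inequality the stage ends early with conditional probability at most $1/2$.

*Property (ii).* Let $\mu=\min\{1/42,M/V\}$ in case (a) and $\mu=1/42$ in case (b). Since $M/V=1/(49\ell\sqrt{K_*})$, a large $C_1$ ensures $k\mu^2\ge32\Lambda$ in both cases.

Consider a point of stage $j$. Given the record, the numbers

$$\langle u_j-\hat u_t,\rho(y_j)\rangle\qquad\text{and}\qquad\langle u_i,\rho(y_i)\rangle,\quad i>j, \tag{7}$$

are centered Gaussian with variance at most $2/k$. Each exceeds $\mu$ in absolute value with probability at most $2e^{-k\mu^2/4}\le2e^{-8\Lambda}$. The run contains at most $T^2n\le e^{3\Lambda}$ such numbers.

Furthermore, $E\|u_i\|^2=2$, and $\|u_i\|$ is a $\sqrt{2/k}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $P(\|u_i\|\notin[1,2])\le2e^{-k/32}$.

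As $\Lambda\ge1$, with probability at least $0.9$ all the norms lie in $[1,2]$ and all the numbers (7) are at most $\mu$ in absolute value. Then each point of stage $j$ has $z_i\le1/7+\mu\le1/6$ for $i\ge j$, so it is $j$-closed. In case (b) the ideal and real values then agree. In case (a) the ideal value differs from $Vh(x)$ by at most $V\mu\le M$, so the truncation is inactive and they agree as well. Lemma 4.2 completes the proof. ■

### 4.4 The main results

**Corollary 4.1.** *If $L\Delta\ge C\varepsilon^2$, then for every spectrum $\lambda$ and all $M,\tau$,*

$$c\,\frac{L\Delta}{\varepsilon^2}\,\Phi\big(C\Lambda K_*,\lceil C\Lambda\rceil\big)\le N_\lambda\le C\,\frac{L\Delta}{\varepsilon^2}\,\Phi(cK_*,0).$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound put $j=\lceil(C_1+1)\Lambda\rceil$ and $K'=\lfloor(C_1+1)\Lambda K_*\rfloor$. Then $K'+j\ge C_1(1+K_*)\Lambda$. Let

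$$X=\max\Big\{H,\ \frac{\sigma_{K'+j}^2}{\varepsilon^2},\ \max_{i\ge j}\min\Big\{\frac{\sigma_i^2}{\varepsilon^2},\,i^2\theta^2\Big\}\Big\},$$

with $\sigma_\infty=0$. Lemma 4.3 and the two cases of Theorem 4.2 give $N_\lambda\ge cXL\Delta/\varepsilon^2$. A term too small to allow $n\ge1$ in Theorem 4.2 is covered by $H\ge1$.

Let $k\ge0$ be the least integer with $\sigma_{k+j}^2\le X\varepsilon^2$. The second term of $X$ shows that $k\le K'$. The first shows that $1+k\le H\le X$, because the index attaining $H$ satisfies the same inequality.

If $k\ge1$, then $\sigma_{k+j-1}^2>X\varepsilon^2$. The third term of $X$ then forces $(k+j-1)^2\theta^2\le X$. So $k^2\theta^2\le X$ in every case, and $\Phi(K',j)\le3X$. ■

**Corollary 4.2.** *Let $\mathcal D$ be any law with $\nu(\varepsilon/2)<\infty$. Suppose that $L\Delta\ge C\varepsilon^2$, $\tau=0$ and $M\le c\varepsilon^2/(L\sqrt{\nu(\varepsilon/2)})$. Then*

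$$c\,\frac{L\Delta}{\varepsilon^2}\,\nu(C\varepsilon)\le N_{\mathcal D}\le C\,\frac{L\Delta}{\varepsilon^2}\,\nu(\varepsilon/2).$$

*The upper bound is attained by Algorithm 1.*

*Proof.* The lower bound is Theorem 4.1. The condition on $M$ gives $K\ge6\nu(\varepsilon/2)$. By Lemma 3.2(a), some power of two below $6\nu(\varepsilon/2)$ is adequate, and Theorem 3.1 applies. ■

## 5 Examples

**Example 1. Polynomial spectrum.** Let $L=\Delta=1$ and $\lambda_i=i^{-b}$ for $i\le\varepsilon^{-3}$, with $b>1$ fixed. In the relevant range of $k$, the tail $\sigma_k^2$ is of order $(1+k)^{1-b}$. By Corollary 4.1, $N_\lambda=\varepsilon^{-e}$ up to a power of $\log(1/\varepsilon)$, with the following exponents.

| Function values | Exponent $e$ |
|---|---|
| none | $4$ |
| $M=\varepsilon^a$, $\tau=0$ | $\max\{2+2/b,\ \min\{4,\ 4-2(a-2)(b-1)\}\}$ |
| $M=0$, $\tau=\varepsilon^a$ | $\max\{2+2/b,\ \min\{4,\ 4-2(a-1)\frac{b-1}{b+1}\}\}$ |
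| exact | $2+2/b$ |

With bounded errors, function values improve the exponent exactly when $a>2$, that is, above the accuracy $\sqrt M$. This agrees with the term $\sqrt{LM}$ in the threshold of [10]. With centered errors they improve it exactly when $a>1$, that is, down to the much finer accuracy $\tau$. In both cases the gradient noise has size of order one.

**Example 2. Flat spectrum.** Let $\tau=0$ and $\lambda_1=\dots=\lambda_m=\sigma^2/m$, with the other eigenvalues zero and $C\Lambda\le m\le\sigma^2/\varepsilon^2$. Corollary 4.1 and Lemma 4.3 give, up to constant factors,

$$N_\lambda\asymp\frac{L\Delta\,m}{\varepsilon^2}\quad\text{if }M\le\frac{c\,\varepsilon^2}{L\sqrt m},\qquad N_\lambda\asymp\frac{L\Delta\,\sigma^2}{\varepsilon^4}\quad\text{if }M\ge\frac{C\varepsilon^2\sqrt\Lambda}{L\sqrt m}.$$

The lower bounds hold for contractions of the Gaussian law, whose hull time $\nu(\varepsilon/2)$ is of order $m$. So the restriction on $M$ in Corollary 4.2 cannot in general be relaxed by more than a factor $C\sqrt\Lambda$.

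**Example 3. Noise without moments.** Suppose that with probability $\pi$ the noise is drawn from a law satisfying A5, and otherwise from an arbitrary law. Additional points can only enlarge an affine hull. Lemma 3.2(b) with $K=\infty$, together with Markov's inequality for the waiting time, gives $\nu(\varepsilon/2)\le CH/\pi$. Corollary 4.2 therefore covers multivariate Cauchy noise, and also independent contamination of more than half of the gradients.

## 6 Conclusion

Under symmetric gradient noise, function values with bounded error $M$ can take over about $(\varepsilon^2/LM)^2$ noise directions at accuracy $\varepsilon$. Up to the logarithmic terms in (1), no method avoids paying for the remaining variance as SA does. In particular, SA is optimal for $\varepsilon\le\sqrt{LM}$ whenever a fixed fraction of the variance lies outside the leading $C\Lambda$ directions. When function values are accurate enough, the cost of averaging is replaced by the hull time, whatever the law of the gradient noise.

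The bounds in (1) can be far apart if the spectrum drops abruptly within the logarithmic range of indices on which they differ. An example is noise of very low rank combined with inaccurate function values, and we do not determine the complexity in that case. The lower bounds use large dimension and noise whose orientation depends on the point, so fixed dimension or a fixed noise subspace may allow faster methods. The method needs $L$, $M$ and $\tau$, its constants have not been optimized, and it has not been tested numerically.
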